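# A Multiscale Projected Gradient Type Method of Centers without Continuous Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** A method of centers that searches on many scales is proposed for problems with nonlinear inequality and linear equality constraints. For its deterministic version, a cluster point is a Kuhn-Tucker point as soon as the data are Fréchet differentiable and satisfy an extended Mangasarian-Fromovitz condition at that one point. For locally Lipschitz data, a randomized version has the same property almost surely, in terms of Michel-Penot subdifferentials. If the data are Lipschitz and the initial gap is finite, then $\tilde O(\delta^{-1}\epsilon^{-3})$ evaluations, in any dimension $n$, give with high probability a point that satisfies a finite-difference Fritz John condition to accuracy $\epsilon$ on all scales in $[\delta,1]$. This order was known for the weaker Goldstein condition. For fixed accuracy the difference step is of order $n^{-1/2}$ times the scale, which is optimal up to a logarithmic factor among methods of polynomial cost.

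**Key words** constrained optimization, method of centers, Michel-Penot subdifferential, global convergence, evaluation complexity.

**Classification** AMS(2020) 90C30, 90C56, 49J52, 90C60

## 1. Introduction

A method of centers looks for a point that improves the objective and the constraints together, so it can start outside the feasible set and has no penalty factor to guess [2]. Shi, Zhou and Hu [1] gave such a method with an explicit projected gradient direction. They proved that its cluster points are Kuhn-Tucker (K-T) points when the data are continuously differentiable and the active gradients are everywhere linearly independent. The multiplier rule itself needs less. It holds when each active function is differentiable at the point or Lipschitz near it, with the Michel-Penot subdifferential [3] in place of the gradient [4]. However, the theorem of [1] is false for differentiable Lipschitz data (Example 2.1).

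For smooth data, later work gives convergence of the whole sequence in the semialgebraic case [5] and complexity bounds [6, 7]. For Lipschitz data, the methods of [8, 9] reach points that are stationary in the sense of Clarke [10]. The closest finite-time result we know is due to Grimmer and Jia [11], who build on [12]. Their method reaches a Fritz John point in the sense of Goldstein [13], with radius $\delta$ and accuracy $\epsilon$, in $\tilde O(\delta^{-1}\epsilon^{-3})$ evaluations. Both the Clarke and the Goldstein conditions can hold at a point where the objective is differentiable and its gradient is not zero. Stronger asymptotic conclusions, even local minimality, can be forced by making the trial points dense [14], but that argument gives no bound polynomial in the dimension.

We study the problem

$$\text{(NP)}\quad \min f(x),\ \text{ s.t. } x\in R=\{x\in X\mid g_j(x)\le 0,\ j\in L\},$$

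where $X=\{x\in\mathbb R^n\mid a_i^Tx=b_i,\ i\in M\}$, the sets $L,M$ are finite, and the functions are real valued. As in [1], $L$ is the disjoint union of $L_1$ and $L_2$, and the iterates are kept in $R_1=\{x\in X\mid g_j(x)\le0,\ j\in L_1\}$. Put $\varphi(x)=\max\{0;\ g_j(x),\ j\in L_2\}$ and fix $r>0$. Our distance function is that of [1] with the constraints of $L_1$ added:

$$F(y,x)=\max\{f(y)-f(x)-r\varphi(x);\ g_j(y),\ j\in L_1;\ g_j(y)-\varphi(x),\ j\in L_2\}.\tag{1.1}$$

We decrease $F(\cdot,x)$ by explicit projected gradient steps on the direction, using averaged gradients, on many scales at the same point $x$. No linear or quadratic program is solved. There are three results.

- Theorem 3.1 replaces both hypotheses of [1] by conditions at the cluster point. For locally Lipschitz data it gives, almost surely, the Michel-Penot multiplier rule in place of Clarke's.
- Theorem 3.2 shows, for Lipschitz data with a finite gap, that a finite-scale form of this stronger condition costs no more than the condition of [11], up to logarithms. To our knowledge it is the first dimension-free bound for a condition whose limit is the Michel-Penot rule.
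- Theorem 3.3 shows that the dependence of this condition on the dimension is nearly the best possible.

Several tools are borrowed. Sampling a gradient on a trial segment comes from [12], and updating the direction by online gradient steps from [15], with the stepsize of [16]. Averaging over balls is as in [17, 18]. Adaptive choice of the Goldstein radius is studied in [19]. The lower bound hides a random direction, as in [20, 21].

## 2. Definitions and Notations

Let $V=\{d\mid a_i^Td=0,\ i\in M\}$ have dimension $\nu\ge1$. Let $P$ be the orthogonal projector onto $V$, let $U$ be the closed unit ball of $V$, and put $B(x,t)=x+tU$. Write $g_0=f$ and $L_0=\{0\}\cup L$. For $x\in R_1$ define the nonnegative numbers

$$c_0(x)=r\varphi(x),\qquad c_j(x)=-g_j(x)\ \ (j\in L_1),\qquad c_j(x)=\varphi(x)-g_j(x)\ \ (j\in L_2).$$

At least one of them vanishes, and

$$F(y,x)=\max_{j\in L_0}\{g_j(y)-g_j(x)-c_j(x)\},\qquad F(x,x)=0.\tag{2.1}$$

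Put $A(x)=\{j\in L_0\mid c_j(x)=0\}$ and $J(x)=A(x)\setminus\{0\}$. Then $J(x)$ is the active set used in [1], and $0\in A(x)$ if and only if $x\in R$.

The Michel-Penot derivative and subdifferential of $g$ at $x$ are

$$g^\diamond(x;d)=\sup_{w\in\mathbb R^n}\limsup_{\tau\downarrow0}\frac{g(x+\tau w+\tau d)-g(x+\tau w)}{\tau},\qquad \partial^\diamond g(x)=\{p\mid p^Td\le g^\diamond(x;d)\ \ \forall d\}.$$

If $g$ is Lipschitz near $x$, then $\partial^\diamond g(x)$ is a nonempty compact convex subset of Clarke's subdifferential $\partial g(x)$, and its support function is $g^\diamond(x;\cdot)$ [3]. If $g$ is differentiable at $x$, then $g^\diamond(x;d)=\nabla g(x)^Td$ and $\partial^\diamond g(x)=\{\nabla g(x)\}$. Differentiability is always meant in the sense of Fréchet.

**Definition 2.1** *A point $x\in R_1$ is admissible if all $g_j$ $(j\in L_0)$ are continuous at $x$, and each $g_j$ with $j\in A(x)$ is differentiable at $x$ or Lipschitz near $x$. An admissible point is stationary if*

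$$\max_{j\in A(x)}g_j^\diamond(x;d)\ge0,\qquad\forall d\in U.\tag{2.2}$$

In place of nondegeneracy we use the following extended Mangasarian-Fromovitz condition at a single point $x$:

$$(\mathrm H^\diamond)\qquad 0\notin \operatorname{conv}\bigcup_{j\in J(x)}\partial^\diamond g_j(x)+\operatorname{span}\{a_i,\ i\in M\}.$$

Assumption (H) of [1] implies $(\mathrm H^\diamond)$ at every point of $R_1$.

**Lemma 2.1** *If $x$ is stationary and satisfies $(\mathrm H^\diamond)$, then $x$ is a K-T point. That is, $x\in R$, and there are $p_j\in\partial^\diamond g_j(x)$ $(j\in A(x))$, $\lambda_j\ge0$ and $\mu_i$ with*

$$p_0+\sum_{j\in J(x)}\lambda_jp_j+\sum_{i\in M}\mu_ia_i=0.$$

*If the active functions are differentiable at $x$, this is the classical K-T condition.*

**Proof** The set $C=\operatorname{conv}\bigcup_{j\in A(x)}\partial^\diamond g_j(x)$ is compact. If $0\notin PC$, strict separation in $V$ contradicts (2.2). Hence $P\sum_{j\in A(x)} w_jp_j=0$ for some $p_j\in\partial^\diamond g_j(x)$ and convex weights $w_j$. By $(\mathrm H^\diamond)$ we have $0\in A(x)$ and $w_0>0$. Divide by $w_0$. The proof is complete.

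**Example 2.1** Let $L=M=\emptyset$.

(a) Take $\chi\in C^\infty(\mathbb R)$ with support in $(-1,1)$, $\chi(0)=0$ and $\chi'(0)=1$. Put

$$f(x)=x-\sum_{k\ge1}(1-2^{-k-1})\,8^{-k}\chi\big(8^k(x-2^{-k})\big).$$

The terms have disjoint supports, and $f(x)=x+O(|x|^3)$. So $f$ is Lipschitz and differentiable everywhere, with $f'(0)=1$. Also $f(2^{-k})=2^{-k}$ and $f'(2^{-k})=2^{-k-1}$. Started at $1/2$, the algorithm of [1] with its Armijo rule accepts every unit step. It generates $2^{-k}\to0$, and $0$ is not a K-T point. (See [22] for similar failures of pattern search.)

(b) The piecewise quadratic function $f(x_1,x_2)=x_2-2\operatorname{median}\{-x_1^2,x_2,x_1^2\}$ is differentiable at $0$, with gradient $(0,1)$. Both $(0,1)$ and $(0,-1)$ occur as gradients arbitrarily near $0$. Thus $0$ is stationary in Clarke's sense, and in Goldstein's sense for every radius.

We next define a finite-difference counterpart of the generalized pseudo directional derivative of [1].

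**Definition 2.2** *For $0<\tau\le t$, $x\in R_1$ and $d\in U$, put*

$$D_{t,\tau}g(x;d)=\sup_{y\in B(x,2t)}\frac{g(y+\tau d)-g(y)}{\tau},\qquad F^*_{t,\tau}(x;d)=\max_{j\in L_0}\Big\{D_{t,\tau}g_j(x;d)-\frac{c_j(x)}t\Big\}.$$

*The point $x$ is $(t,\tau,\epsilon)$-stationary if $F^*_{t,\tau}(x;d)\ge-\epsilon$ for all $d\in U$.*

**Lemma 2.2** *If $g$ is Lipschitz near $x$ and $0<\theta\le1$, then $\limsup_{t\downarrow0}D_{t,\theta t}\,g(x;d)\le g^\diamond(x;d)$.*

**Proof** With $\tau=\theta t$, the points of $B(x,2t)$ are $x+\tau w$, where $w\in V$ and $\|w\|\le2/\theta$. Choose $\tau_i\downarrow0$ and $w_i$ along which the quotients tend to the upper limit. We may assume $w_i\to w$. If $\Lambda$ is a Lipschitz constant, replacing $w_i$ by $w$ changes the quotient by at most $2\Lambda\|w_i-w\|\to0$. The definition of $g^\diamond$ now applies. The proof is complete.

The next lemma shows what Definition 2.2 certifies. Part (1) says that it implies the Goldstein condition. By Example 2.1(b), the Goldstein condition implies neither (2) nor (3).

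**Lemma 2.3** *Let the data be locally Lipschitz, and consider the inequality*

$$\Big\|P\sum_{j\in L_0}w_jp_j\Big\|+\frac1t\sum_{j\in L_0}w_jc_j(x)\le\epsilon',\qquad w_j\ge0,\quad \sum_{j\in L_0}w_j=1.\tag{2.3}$$

(1) *If $x$ is $(t,\tau,\epsilon)$-stationary, then (2.3) holds with $\epsilon'=\epsilon$, some weights, and some $p_j\in\operatorname{conv}\bigcup_{y\in B(x,3t)}\partial g_j(y)$.*

(2) *If $x$ is $(t,\theta t,\epsilon)$-stationary and the vectors $p_j$ satisfy $|g_j(y)-g_j(x)-p_j^T(y-x)|\le\omega t$ on $B(x,3t)$, then (2.3) holds for these $p_j$, with some weights and $\epsilon'=\epsilon+2\omega/\theta$.*

(3) *Let $x^k\to x^*$ and $\delta_k\downarrow0$, and let $x^k$ be $(t,\theta t,\epsilon)$-stationary for all $t\in[\delta_k,1]$. Then the set $P\operatorname{conv}\bigcup_{j\in A(x^*)}\partial^\diamond g_j(x^*)$ contains a vector of norm at most $\epsilon$.*

**Proof** Suppose that $C_j$ are compact convex sets and that $D_{t,\tau}g_j(x;d)\le\max_{p\in C_j}p^Td+\beta$ on $U$. Put $C=\operatorname{conv}\bigcup_j(C_j\times\{c_j(x)\})$. If $x$ is $(t,\tau,\epsilon)$-stationary, then

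$$\min_{d\in U}\ \max_{(p,c)\in C}\ (p^Td-c/t)\ge-\epsilon-\beta .$$

Exchanging the minimum and the maximum gives (2.3) with $p_j\in C_j$ and $\epsilon'=\epsilon+\beta$. In (1), Lebourg's mean value theorem [10] allows $\beta=0$. In (2), take $C_j=\{p_j\}$ and $\beta=2\omega/\theta$.

For (3), note that $F^*_{t,\theta t}(\cdot\,;d)$ is continuous. Hence $x^*$ is $(t,\theta t,\epsilon)$-stationary for every $t\in(0,1]$. As $t\downarrow0$, the terms with $j\notin A(x^*)$ tend to $-\infty$. Lemma 2.2 gives $\max_{j\in A(x^*)}g_j^\diamond(x^*;d)\ge-\epsilon$ on $U$, and the same exchange finishes the proof.

From now on, $u$ is uniformly distributed in $U$, and $v$ is uniformly distributed on the unit sphere of $V$. Put $g^h(y)=\mathbb E\,g(y+hu)$ for $y\in X$. Gradients of $g^h$, and of $g$ at random points, are those of the restrictions to $X$. For Lipschitz $g$, Rademacher's theorem and the divergence theorem give

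$$\nabla g^h(y)=\mathbb E\,\nabla g(y+hu)=\frac{\nu}{2h}\,\mathbb E\big[(g(y+hv)-g(y-hv))\,v\big].\tag{2.4}$$

**Lemma 2.4** *Let $g$ be $\Lambda$-Lipschitz on $B(x,3t)$, and let $0<h,\tau\le t$. Then for $y\in B(x,t)$ and $d\in U$,*

$$|g^h(y)-g(y)|\le\Lambda h,\qquad \nabla g^h(y)^Td\le D_{t,\tau}g(x;d)+\Lambda\sqrt\nu\,\tau/h.$$

**Proof** The first inequality is clear. Let $\omega_\nu$ be the volume of $U$. Then $\omega_\nu/\omega_{\nu-1}=\int_{-1}^1(1-s^2)^{(\nu-1)/2}ds\ge\nu^{-1/2}$. This is immediate for $\nu\le2$, and for $\nu\ge3$ the integrand is at least $1/2$ when $|s|\le\nu^{-1/2}$.

Take two balls of radius $h$ whose centers are at distance $\ell$. On each line parallel to the shift, the part of one ball outside the other has length at most $\ell$. That part therefore has relative volume at most $\ell\omega_{\nu-1}/(h\omega_\nu)\le\ell\sqrt\nu/h$. By (2.4), $\nabla g^h$ is Lipschitz on $B(x,2t)$ with constant $2\Lambda\sqrt\nu/h$. Hence

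$$\nabla g^h(y)^Td\le\frac{g^h(y+\tau d)-g^h(y)}\tau+\frac{\Lambda\sqrt\nu\,\tau}h .$$

The quotient is an average of quotients of $g$ at the points $y+hu\in B(x,2t)$. The proof is complete.

## 3. Algorithm and Its Convergence

Given $x\in R_1$, $0<h\le t$, $j\in L_0$ and $d\in U$, a vector $\gamma\in V$ is computed by one of the following rules. Here $y=x+std$, with $s$ uniform in $[0,1]$, and all random variables are drawn independently.

**Rule 1** (locally Lipschitz data) $\gamma=\nabla g_j(y+hu)$.

**Rule 2** (continuous data) $\gamma=\frac{\nu}{2h}\big(g_j(y+hv)-g_j(y-hv)\big)v$.

**Rule 3** (arbitrary data) $\gamma=\sum_{l=1}^\nu t^{-1}\big(g_j(x+te_l)-g_j(x)\big)e_l$, where $e_1,\dots,e_\nu$ is a fixed orthonormal basis of $V$.

The *search* at $x$ with parameters $(t,h,N)$ starts from $d_1=0$. For $i=1,\dots,N$ it evaluates $F(\cdot,x)$ at the trial point $y_i=x+td_i$, and takes the least index $j_i$ attaining the maximum in (2.1). It then computes $\gamma_i$ for $(j_i,d_i)$ and sets

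$$S_i=\sum_{l\le i}\|\gamma_l\|^2,\qquad z_i=d_i-\frac{\gamma_i}{\sqrt{S_i}},\qquad d_{i+1}=\frac{z_i}{\max\{1,\|z_i\|\}}.\tag{3.1}$$

If $S_i=0$, then $d_{i+1}=d_i$. Note that $d_{i+1}$ is the projection of $z_i$ onto $U$.

**Algorithm**

**Step 0** Choose $x^0\in R_1$, one of Rules 1-3, positive integers $N_k$, and nonempty finite sets $\Gamma_k$ of pairs $(t,h)$ with $0<h\le t\le1$. Set $k:=0$.

**Step 1** For each $(t,h)\in\Gamma_k$, run the search at $x^k$ with parameters $(t,h,N_k)$.

**Step 2** Let $x^{k+1}$ be a trial point of Step 1 with the least value of $F(\cdot,x^k)$. Put $\alpha_k=-F(x^{k+1},x^k)$.

**Step 3** Set $k:=k+1$ and return to Step 1.

Since $x^k$ is itself a trial point, $\alpha_k\ge0$.

**Lemma 3.1** *All iterates lie in $R_1$, and $\varphi(x^{k+1})\le\max\{0,\varphi(x^k)-\alpha_k\}$. If $x^k\in R$, then $x^{k+1}\in R$ and $f(x^{k+1})\le f(x^k)-\alpha_k$. If $\{x^k\}$ has a cluster point at which $f$ is continuous, then $\alpha_k\to0$.*

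**Proof** The first two assertions follow from (1.1). If no iterate is feasible, then $\sum_k\alpha_k\le\varphi(x^0)$. Otherwise $f(x^k)$ is eventually nonincreasing and tends to the value of $f$ at the cluster point, so $\sum_k\alpha_k<\infty$. The proof is complete.

For one search, let $p_i$ be the conditional mean of $\gamma_i$ given the earlier draws. Put

$$\zeta_i=g_{j_i}(y_i)-g_{j_i}(x)-t\,p_i^Td_i,\qquad W=\frac1N\Big\|\sum_i(\gamma_i-p_i)\Big\|+\frac1N\Big|\sum_i(\gamma_i-p_i)^Td_i\Big| .$$

Under Rule 3 we have $p_i=\gamma_i$ and $W=0$. Under Rules 1 and 2, if $g_{j_i}$ is $\Lambda$-Lipschitz on $B(x,3t)$, then (2.4) and Lemma 2.4 give

$$p_i=\int_0^1\nabla g_{j_i}^h(x+std_i)\,ds,\qquad t\,p_i^Td_i=g^h_{j_i}(y_i)-g^h_{j_i}(x),\qquad|\zeta_i|\le2\Lambda h.\tag{3.2}$$

**Lemma 3.2** (1) *Suppose that $\|\gamma_i\|\le G$ and $F(y_i,x)\ge-\alpha$ for all $i$. Then for every $d\in U$ there is an $i$ with*

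$$p_i^Td+\frac{\zeta_i-c_{j_i}(x)}t\ \ge\ -\frac\alpha t-\frac{3G}{\sqrt N}-W.\tag{3.3}$$

(2) *If the bound $\|\gamma_i\|\le G$ holds almost surely for a constant $G$, and $0<\sigma<1$, then $W\le6G\sqrt{\log(2/\sigma)/N}$ with probability at least $1-\sigma$.*

**Proof** (1) Projection onto $U$ does not increase the distance to $d$. So, whenever $S_i>0$,

$$\gamma_i^T(d_i-d)\le\frac{\sqrt{S_i}}2\big(\|d_i-d\|^2-\|d_{i+1}-d\|^2\big)+\frac{\|\gamma_i\|^2}{2\sqrt{S_i}}.$$

The terms with $S_i=0$ have $\gamma_i=0$. Since $S_i$ is nondecreasing and $\|d_i-d\|\le2$, the first terms on the right sum to at most $2\sqrt{S_N}$. The last term is at most $\sqrt{S_i}-\sqrt{S_{i-1}}$. Hence $\sum_i\gamma_i^T(d_i-d)\le3G\sqrt N$, and therefore

$$\frac1N\sum_ip_i^T(d_i-d)\le\frac{3G}{\sqrt N}+W.$$

By the choice of $j_i$, we have $-\alpha\le F(y_i,x)=t\,p_i^Td_i+\zeta_i-c_{j_i}(x)$. Thus (3.3) holds on average over $i$, and so for some $i$.

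(2) We use Pinelis' inequality [23, Theorem 3.5]. If $\xi_1,\dots,\xi_N$ are martingale differences in a Hilbert space with $\|\xi_i\|\le b$, then $\Pr(\|\sum_i\xi_i\|\ge\rho)\le2\exp(-\rho^2/(2Nb^2))$. Apply it to

$$\xi_i=\big(\gamma_i-p_i,\ (\gamma_i-p_i)^Td_i\big),\qquad b=2\sqrt2\,G,\qquad\rho=4G\sqrt{N\log(2/\sigma)},$$

and note that $W\le\sqrt2\,\|\sum_i\xi_i\|/N$. The proof is complete.

For global convergence we assume the following.

(S) Each pair $(2^{-i},2^{-i-l})$ with integers $i,l\ge0$ belongs to $\Gamma_k$ for all large $k$, and $N_k/\log k\to\infty$.

For example, one may take $\Gamma_k=\{(2^{-i},2^{-i-l})\mid 2^i,2^l\le k+1\}$ and $N_k=k+1$.

**Theorem 3.1** *Assume (S). A cluster point $x^*$ of $\{x^k\}$ is stationary in each of the following situations.*

(1) *Rule 1 is used and the data are locally Lipschitz.*

(2) *Rule 2 is used, the data are continuous, and $x^*$ is admissible.*

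(3) *Rule 3 is used, the data are continuous at $x^*$, and the $g_j$ with $j\in A(x^*)$ are differentiable at $x^*$.*

*In (1) and (2) this holds with probability one, for all such cluster points simultaneously. If in addition $(\mathrm H^\diamond)$ holds at $x^*$, then $x^*$ is a K-T point of (NP).*

In particular, (3) gives the conclusion of [1, Theorem 3.1] deterministically, with no assumption on the data other than at $x^*$.

**Proof** By Lemma 2.1 it suffices to prove (2.2).

Under Rules 1 and 2, for a fixed pair $(t,h)$, the norms $\|\gamma_i\|$ have an almost sure bound $G(x^k)$, where $G$ is bounded on bounded sets. Apply Lemma 3.2(2), conditionally on the past, with $\sigma=(k+2)^{-2}$. By the Borel-Cantelli lemma the following event has probability one: for each of the countably many pairs in (S), the corresponding search satisfies

$$W\le6G(x^k)\sqrt{\log(2(k+2)^2)/N_k}\qquad\text{for all large }k.\tag{3.4}$$

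Fix a run in this event. Under Rule 3 there is nothing to exclude.

Let $x^k\to x^*$ for $k\in K$. Continuity at $x^*$ gives $x^*\in R_1$ and $c_j(x^k)\to c_j(x^*)$ on $K$. By Lemma 3.1, $\alpha_k\to0$.

Fix $d\in U$ and $\eta=2^{-l}$, and put $h=\eta t$. For $j\in A(x^*)$ and small $t$, define

$$Q_j(t)=\sup\{p^Td+\zeta/t\mid x\in B(x^*,t),\ d'\in U\}.$$

Here $p$ is the mean of the vector $\gamma$ computed at $x$ for $(j,d')$, and $\zeta=g_j(x+td')-g_j(x)-t\,p^Td'$. Let $\Lambda$ be a common Lipschitz constant near $x^*$ for those active functions that are Lipschitz near $x^*$, and $\Lambda=0$ if there are none. We claim that

$$\limsup_{t\downarrow0}Q_j(t)\le g_j^\diamond(x^*;d)+2\Lambda\eta.\tag{3.5}$$

**Case 1** Rule 1 or Rule 2 is used, and $g_j$ is Lipschitz near $x^*$.

By (3.2), $|\zeta|/t\le2\Lambda\eta$, and $p$ is an average of $\nabla g_j^h$ over a segment in $B(x^*,2t)$. For $0<\theta\le1$, Lemma 2.4 at $x^*$ with scale $2t$ gives

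$$p^Td\le D_{2t,2\theta t}\,g_j(x^*;d)+2\Lambda\sqrt\nu\,\theta/\eta .$$

Let $t\downarrow0$ and use Lemma 2.2. Then let $\theta\downarrow0$. This gives (3.5).

**Case 2** Rule 2 is used, and $g_j$ is differentiable at $x^*$.

Put $q=P\nabla g_j(x^*)$. On $B(x^*,3t)$ we have $|g_j(z)-g_j(x^*)-q^T(z-x^*)|\le t\omega(t)$, where $\omega(t)\to0$. All the points used by the rule lie in this ball. Since $\nu\,\mathbb E\,vv^T=P$, we get

$$\|p-q\|\le\nu\omega(t)/\eta,\qquad|\zeta|/t\le2\omega(t)+\|p-q\|.$$

Hence $Q_j(t)\to q^Td=g_j^\diamond(x^*;d)$.

**Case 3** Rule 3 is used.

With the notation of Case 2, $p=\gamma$ and $\|\gamma-q\|\le2\sqrt\nu\,\omega(t)$. The same estimate for $\zeta$ holds, so again $Q_j(t)\to g_j^\diamond(x^*;d)$. This also shows that $\gamma$ is bounded for fixed small $t$.

The claim is proved. Now fix a sufficiently small $t=2^{-i}$, and consider the search with pair $(t,\eta t)$ at $x^k$, for large $k\in K$. If $j\notin A(x^*)$, continuity at $x^*$ gives

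$$g_j(y)-g_j(x^k)-c_j(x^k)\le-c_j(x^*)/2<-\alpha_k,\qquad\forall y\in B(x^k,t).$$

Every trial point has $F(\cdot,x^k)\ge-\alpha_k$, so all the indices selected by the search belong to $A(x^*)$.

Apply (3.3) with $\alpha=\alpha_k$. Its left side is at most $\max_{j\in A(x^*)}Q_j(t)$, because $x^k\in B(x^*,t)$ and $c_j\ge0$. Its right side tends to $0$ along $K$, by (S) together with (3.4) or Case 3. Thus $\max_{j\in A(x^*)}Q_j(t)\ge0$.

Letting $t\downarrow0$ in (3.5) yields $\max_{j\in A(x^*)}g_j^\diamond(x^*;d)\ge-2\Lambda\eta$. Since $\eta$ can be arbitrarily small, (2.2) follows. The proof is complete.

We turn to the finite-time result. Define the initial gap by

$$\Delta=\begin{cases}f(x^0)-\inf_Rf,&x^0\in R,\\ \varphi(x^0)+\sup_Rf-\inf_Rf,&x^0\notin R,\end{cases}$$

with $\Delta=\varphi(x^0)$ if $R$ is empty. One *evaluation* consists of the values of all the $g_j$ at one point, together with at most one gradient.

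**Theorem 3.2** *Let $\Delta<\infty$. Let the data be locally Lipschitz, with a common constant $\Lambda$ on $B(x,3)$ for all $x\in R_1$ with $\varphi(x)\le\varphi(x^0)$. Use Rule 1 and put $G=\Lambda$, or use Rule 2 and put $G=\nu\Lambda$. Given $0<\epsilon\le\Lambda$, $\delta=2^{-m}$ with an integer $m\ge0$, and $0<\sigma\le1/2$, let $\eta$ be the power of $2$ in $(\epsilon/(16\Lambda),\epsilon/(8\Lambda)]$, and put*

$$T=\Big\lfloor\frac{4\Delta}{\delta\epsilon}\Big\rfloor+2,\qquad N=\Big\lceil\Big(\frac{36G}\epsilon\Big)^2\log\frac{2T(m+1)}\sigma\Big\rceil,\qquad\theta=\frac{\epsilon^2}{128\Lambda^2\sqrt\nu}.$$

*Suppose that in $T$ given consecutive iterations we have $N_k\ge N$ and $\Gamma_k\supseteq\Gamma=\{(2^{-i},\eta2^{-i})\mid0\le i\le m\}$. Then at least one of these iterations has $\alpha_k\le\delta\epsilon/4$. With probability at least $1-\sigma$, at each of them with $\alpha_k\le\delta\epsilon/4$,*

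$$x^k\text{ is }(t,\tau,\epsilon)\text{-stationary for all }t\in[\delta,1]\text{ and all }\tau\in(0,\theta t].\tag{3.6}$$

*In particular, with $\Gamma_k=\Gamma$ and $N_k=N$, the number of evaluations needed is*

$$O\Big(\Big(1+\frac\Delta{\delta\epsilon}\Big)\frac{G^2}{\epsilon^2}\,(m+1)\log\frac{2T(m+1)}\sigma\Big).$$

*Under Rule 1 this bound depends neither on the dimension nor on the number of constraints.*

**Proof** By Lemma 3.1, at most one step leads from an infeasible point to a feasible one, and the sum of $\alpha_k$ over all other steps is at most $\Delta$. So at most $T-1$ iterations have $\alpha_k>\delta\epsilon/4$.

Under both rules $\|\gamma_i\|\le G$. Apply Lemma 3.2(2), with failure probability $\sigma/(T(m+1))$, to each of the $T(m+1)$ searches with a pair in $\Gamma$. With probability at least $1-\sigma$, all of them satisfy

$$\frac{3G}{\sqrt{N_k}}+W\le9G\sqrt{\frac1N\log\frac{2T(m+1)}\sigma}\le\frac\epsilon4.$$

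Assume this event, and let $\alpha_k\le\delta\epsilon/4$. Take $t\in[\delta,1]$, $0<\tau\le\theta t$ and $d\in U$. Let $t'$ be the largest power of $2$ not exceeding $t$. Then $\delta\le t'\le t<2t'$ and $\tau\le t'$.

Use (3.3) for the search with pair $(t',\eta t')$. We have $\alpha_k/t'\le\epsilon/4$, and (3.2) gives $|\zeta_i|/t'\le2\Lambda\eta\le\epsilon/4$. Hence, for some $i$ and $j=j_i$,

$$p_i^Td-c_j(x^k)/t'\ge-3\epsilon/4 .$$

By (3.2) and Lemma 2.4,

$$p_i^Td\le D_{t',\tau}g_j(x^k;d)+\frac{2\Lambda\sqrt\nu\,\theta}\eta\le D_{t,\tau}g_j(x^k;d)+\frac\epsilon4 .$$

Finally $-c_j(x^k)/t'\le-c_j(x^k)/t$. Therefore $F^*_{t,\tau}(x^k;d)\ge-\epsilon$, which is (3.6). Each of the $T(m+1)N$ steps of the searches uses at most three evaluations. The proof is complete.

Definition 2.2 is most useful when the ratio $\tau/t$ is large, as Lemma 2.3(2) shows. Theorem 3.2 attains a ratio of order $\nu^{-1/2}$. The next theorem shows that a substantially larger ratio is out of reach, even without constraints. We allow any *local* oracle, that is, one whose answer at a point depends only on the function in an arbitrarily small neighborhood of that point.

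**Theorem 3.3** *Let $L=M=\emptyset$ and $0<\theta\le1$. Suppose that a randomized method makes at most $N$ calls to a local oracle. Suppose also that, for every $2$-Lipschitz $f$ on $\mathbb R^n$ with $f(0)-\inf f\le36$, it returns a $(1,\theta,1/10)$-stationary point with probability at least $1/2$. Then*

$$N+1\ge\tfrac14\exp(n\theta^2/80000).$$

*In particular, a number of calls polynomial in $n$ forces $\theta=O(\sqrt{\log n/n})$.*

**Proof** Put $\kappa(s)=\operatorname{sign}(s)\max\{|s|-\theta/4,0\}$ and $\beta=\theta/200$. For a unit vector $z$, define

$$f_z(y)=\max\{\tfrac14\|y\|-\kappa(z^Ty),\ 2\|y\|-36\},\qquad\bar f(y)=\max\{\tfrac14\|y\|,\ 2\|y\|-36\}.$$

The function $f_z$ is $2$-Lipschitz, and $f_z(0)=0$. Its first piece lies between $-\frac34\|y\|$ and $\frac54\|y\|$. So $f_z\ge-36$, and for $\|y\|>48$ both $f_z$ and $\bar f$ equal $2\|y\|-36$.

Call a point $y$ *blind* if $|z^Ty|\le\beta\|y\|$. Then $f_z=\bar f$ near every blind point. This is clear if $\|y\|>48$, and otherwise $|z^Ty|\le48\beta<\theta/4$.

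We show that no blind point $x$ is $(1,\theta,1/10)$-stationary for $f_z$. Let $\|y-x\|\le2$.

Suppose first that $\|x\|\le9$, and take $d=z$. Both $y$ and $y+\theta z$ have norm at most $12$, and there $f_z$ equals its first piece. Since $\kappa(s+\theta)-\kappa(s)\ge\theta/2$, we get $f_z(y+\theta z)-f_z(y)\le-\theta/4$.

Suppose now that $\|x\|>9$, and take $d=-x/\|x\|$. On $B(x,3)$ the derivative of the norm along $d$ is at most $-(\|x\|-3)/(\|x\|+3)\le-1/2$. Also $|z^Td|\le\beta\le1/200$. Both pieces therefore decrease along $d$ at rate at least $1/8-1/200=0.12$, and $f_z(y+\theta d)-f_z(y)\le-0.12\,\theta$.

In both cases $F^*_{1,\theta}(x;d)<-1/10$, as asserted.

Now fix the random choices of the method and run it on $\bar f$. Its queries and its output are at most $N+1$ points, which do not depend on $z$. Let $z$ be uniform on the sphere. A fixed point fails to be blind with probability at most $2e^{-n\beta^2/2}$ [24, Lemma 2.2]. If all these points are blind, the run on $f_z$ is the same, and its output is not $(1,\theta,1/10)$-stationary. Averaging over $z$ and the random choices gives $1/2\le2(N+1)e^{-n\beta^2/2}$. The proof is complete.

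**Remark** (1) Theorems 3.1 and 3.2 remain true if Step 2 takes any point of $X$ whose value of $F(\cdot,x^k)$ is no larger than that of the best trial point. The step of [1] can thus be added as a candidate wherever it is defined. The schedule displayed after (S) uses no constants of the problem. It satisfies the hypotheses of Theorem 3.2 once $k\ge\max\{1/\delta,1/\eta,N\}$, so one run has both properties, at a larger but still polynomial cost.

(2) Condition (3.6) is of Fritz John type and needs no constraint qualification. Suppose that the left side of (2.3) is at least $\varsigma>\epsilon'$ for all weights with $w_0=0$. Then (2.3) gives $\epsilon'\ge(1-w_0)\varsigma-w_0\|p_0\|$, so $w_0\ge(\varsigma-\epsilon')/(\varsigma+\|p_0\|)$. Division by $w_0$ then yields approximate K-T multipliers.

(3) Theorem 3.3 concerns only the dependence of $\theta$ on the dimension. We do not claim that the order $\delta^{-1}\epsilon^{-3}$ is optimal, and we give no finite-time bound for Rule 3.

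## References

[1] Shi Baochang, Zhou Xiaoyang and Hu Xinsheng, *Projected gradient type method of centers for constrained optimization*, J. Math. Res. Exposition, **17** (1997), 375-381.

[2] E. Polak and L. He, *Unified steerable phase I-phase II method of feasible directions for semi-infinite optimization*, J. Optim. Theory Appl., **69** (1991), 83-107.

[3] P. Michel and J.-P. Penot, *A generalized derivative for calm and stable functions*, Differential Integral Equations, **5** (1992), 433-454.

[4] J. J. Ye, *Nondifferentiable multiplier rules for optimization and bilevel optimization problems*, SIAM J. Optim., **15** (2004), 252-274.

[5] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res., **41** (2016), 442-465.

[6] D. Boob, Q. Deng and G. Lan, *Level constrained first order methods for function constrained optimization*, arXiv:2205.08011.

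[7] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, arXiv:2610.38842.

[8] E. Polak, D. Q. Mayne and Y. Wardi, *On the extension of constrained optimization algorithms from differentiable to nondifferentiable problems*, SIAM J. Control Optim., **21** (1983), 179-203.

[9] F. E. Curtis and M. L. Overton, *A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization*, SIAM J. Optim., **22** (2012), 474-500.

[10] F. H. Clarke, *Optimization and Nonsmooth Analysis*, New York: Wiley, 1983.

[11] B. Grimmer and Z. Jia, *Goldstein stationarity in Lipschitz constrained optimization*, Optim. Lett., 2025.

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, Proc. ICML, 2020.

[13] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., **13** (1977), 14-22.

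[14] C. Audet, P.-Y. Bouchet and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, Optim. Lett., 2025.

[15] A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proc. ICML, 2023.

[16] M. Streeter and H. B. McMahan, *Less regret via online conditioning*, preprint, 2010.

[17] A. D. Flaxman, A. T. Kalai and H. B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, Proc. SODA, 2005.

[18] J. C. Duchi, P. L. Bartlett and M. J. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim., **22** (2012), 674-701.

[19] S. Kong and A. S. Lewis, *Lipschitz minimization and the Goldstein modulus*, preprint, 2024.

[20] A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, Proc. NIPS, 2016.

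[21] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., **23** (2022).

[22] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., **5** (2004), 101-122.

[23] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., **22** (1994), 1679-1706.

[24] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge Univ. Press, 1997, 1-58.
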